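# NONPARAMETRIC BERNSTEIN-VON MISES PHENOMENON UNDER DIFFERENTIABILITY IN QUADRATIC MEAN

Claude

*Autonomous unpublished manuscript*

Posterior distributions under Gaussian process priors are studied in regression models whose likelihood is only differentiable in quadratic mean. We prove a finite-sample Bernstein-von Mises theorem in Hellinger distance, and hence in total variation, for every Gaussian prior. The log-likelihood may be non-concave, non-differentiable or equal to $-\infty$. For the tuning priors of Shang and Cheng and a sufficiently smooth truth, the squared error is $O(d\,w(\sqrt{d/n})^2)$, where $d$ is the effective dimension and $w$ is a modulus of differentiability of the model. With additive errors we locate the phase transition exactly. For any error density $g$ of finite Fisher information, the theorem holds if and only if the $L^2$-modulus of continuity of $(\sqrt g)'$ is $o(t^{1/(2m+\beta-1)})$, where $m,\beta$ are the prior parameters.

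*Keywords and phrases:* Bernstein-von Mises theorem, cavity method, differentiability in quadratic mean, Gaussian process prior, phase transition.

## 1. Introduction

Credible sets can be analyzed in frequentist terms once the posterior is known to be close to a Gaussian law built from the score and the Fisher information. This is the Bernstein-von Mises (BvM) phenomenon. In parametric models, Le Cam proved it in total variation while asking only two things of the model: differentiability in quadratic mean and the existence of consistent tests [19, Theorem 10.1]. In infinite dimensions the classical statement fails [6]. One must either weaken the topology [3] or let the Gaussian law depend on the prior.

Shang and Cheng [15] took the second route. Their main result, Theorem 5.1 of [15], approximates the posterior in total variation under a Gaussian tuning prior with parameters $m$ and $\beta$. It requires a strictly concave, three times differentiable log-likelihood, exponential moments for the envelopes of its second and third derivatives, and posterior consistency in supremum norm. Its rate conditions are verified for $m>1+\sqrt3/2$ and $1<\beta<m+1/2$.

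Later work has mainly improved the dependence on the effective dimension $d$. Spokoiny and Panov [16] give finite-sample bounds under $d^3\ll n$. The condition $d^2\ll n$ was reached in [9, 10] and in the unified theory of Katsevich and Spokoiny [11]. All these results differentiate the log-likelihood pointwise. Non-smooth likelihoods are treated in fixed dimension in [2, 13], and in growing dimension in [1] through a uniform quadratic expansion. In particular, Nava and Sigrist [13] use differentiability in quadratic mean to justify a Gaussian approximation in quantile regression with finitely many latent variables.

The main contribution of this paper is a nonparametric BvM theorem under conditions of Le Cam's type. Theorem 3.1 replaces concavity, pointwise derivatives and exponential moments by uniform differentiability in quadratic mean. It holds for every Gaussian prior and every sample size. Theorem 3.2 specializes it to tuning priors and removes the consistency assumption for a class of models that includes every location family of finite Fisher information. Student, Laplace and Gamma errors are all covered. For smooth models the bound reduces to the familiar order $d^2/n$.

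Our second contribution is a converse. Theorem 3.3 characterizes the error densities for which the BvM theorem holds, and those for which it holds at a given polynomial rate. To our knowledge, neither the sufficiency nor the necessity was known. The closest earlier condition is that of Grama and Nussbaum [8]. They prove asymptotic equivalence of regression experiments with Hölder exponent $s$, assuming Hellinger differentiability of order $1+\gamma$ with $\gamma>1/(2s)$ and a moment condition. Our critical exponent is the endpoint of their range, with $s=m+(\beta-1)/2$.

The upper bound combines two existing tools. One is the cavity, or leave-one-out, method of spin glass theory [18], used for posterior marginals in [14]. The other is Talagrand's transportation inequality [17]; functional inequalities were applied to Laplace approximation in [9, 10]. The converse adapts a variance estimate of Chatterjee [4] for Ising models, and uses a discrete form of the integration by parts behind an inequality of Lions and Villani [12].

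Section 2 describes the model and the priors. Section 3.1 states the main theorem, Section 3.2 applies it to tuning priors, and Section 3.3 gives the phase transition. All proofs are in the supplement that follows the references.

## 2. Nonparametric Regression Model

Let $\mathbb X$ be a compact metric space with a probability measure $\pi$. Let $p(y|a)$, $a\in\mathbb R$, be jointly measurable densities with respect to a $\sigma$-finite measure. The sample $D_n$ consists of iid copies $Z_i=(Y_i,X_i)$ of $Z=(Y,X)$, where
$$X\sim\pi,\qquad Y\,|\,X=x\ \sim\ p(\cdot\,|f_0(x)),\qquad f_0\in C(\mathbb X).$$
Expectations are taken under $f_0$. Put $s_{x,t}=\sqrt{p(\cdot\,|f_0(x)+t)}$. We write $\|\cdot\|$ for the $L^2$-norm in $y$, $\|\cdot\|_r$ for the norm of $L^r(\pi)$, and $\|\cdot\|_{\sup}$ for the supremum norm. Conditions on the model need only hold for $\pi$-almost every $x$.

A *modulus* is a bounded, nondecreasing, subadditive function $w\not\equiv0$ on $[0,\infty)$ with $w(0)=w(0+)=0$.

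**Assumption H.** There are $b_0\in(0,1]$, a modulus $w_0$ and a measurable score $\epsilon=\epsilon(y,x)$ such that $B(x)=E(\epsilon^2|X=x)$ is bounded away from zero and infinity, and for all $x$ and $|t|,|t'|\le b_0$,
$$\big\|s_{x,t}-s_{x,t'}-\tfrac12(t-t')\epsilon(\cdot,x)s_{x,0}\big\|\le|t-t'|\,w_0(|t|\vee|t'|).\tag{2.1}$$

Condition (2.1) holds when $t\mapsto s_{x,t}$ is continuously differentiable in $L^2$, uniformly in $x$. Define
$$w(t)=w_0(t)+\sup_x\big[E\{\epsilon^2\min(1,t^2\epsilon^2)\,|\,X=x\}\big]^{1/2},\qquad\omega(t)=|t|\,w(|t|).$$

**Lemma 2.1.** *(i) Under Assumption H, $w$ is a modulus. If $w_0(t)$ is $O(t^\gamma)$, or $o(t^\gamma)$, for some $0<\gamma<1$, then so is $w(t)$.*

*(ii) The model Assumption A1 of [15] implies Assumption H with $w(t)=O(t)$.*

The next assumption plays the role of Le Cam's testing condition. It is used only to prove posterior consistency.

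**Assumption G.** There are $c,C>0$ such that $\|s_{x,t}-s_{x,t'}\|\le C|t-t'|$ and $\|s_{x,t}-s_{x,0}\|\ge c\min(1,|t|)$ for all $x$ and all real $t,t'$.

**Example 2.1.** (Location Model) Let $Y=f_0(X)+e$, where $e$ is independent of $X$ and has a density $g$ of finite Fisher information. That is, $s=\sqrt g$ is locally absolutely continuous and $s'\in L^2(\mathbb R)$. Since
$$s(\cdot-t)-s(\cdot-t')+(t-t')s'=-\int_{t'}^t\{s'(\cdot-a)-s'\}\,da,$$
and $s'=0$ almost everywhere on $\{s=0\}$, Assumption H holds with
$$\epsilon=-2s'(e)/s(e),\qquad w_0(t)=\sup_{|a|\le t}\|s'(\cdot-a)-s'\|.$$
The function $\|s(\cdot-t)-s\|$ is at most $|t|\|s'\|$ and is equivalent to this at zero. It is continuous, positive for $t\ne0$, and tends to $\sqrt2$ at infinity. Hence Assumption G also holds.

The prior $\Pi$ is any Gaussian measure on $C(\mathbb X)$, possibly depending on $n$. The posterior is
$$P(df|D_n)\propto\prod_{i=1}^np(Y_i|f(X_i))\,\Pi(df).$$
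If its normalizing constant vanishes, we give distances to the posterior their largest value and set posterior probabilities to zero.

Write $u=f-f_0$, $\epsilon_i=\epsilon(Y_i,X_i)$ and $V(u)=\int Bu^2d\pi$. The approximating measure is
$$Q_n(df)\propto\exp\Big\{\sum_{i=1}^n\epsilon_iu(X_i)-\frac n2V(u)\Big\}\Pi(df).\tag{2.2}$$
For fixed $n$, let $Q_k$ be the same measure with the sum restricted to $i\le k$. Under $Q_0$ the process $u$ is Gaussian, with a deterministic mean $\mu_0$ (the bias) and covariance $\Sigma(x,x')$. Its Cameron-Martin norm satisfies
$$\|v\|_{\mathbb H}^2\ge nV(v),\tag{2.3}$$
because $\|v\|^2_{\mathbb H}$ equals $nV(v)$ plus the squared Cameron-Martin norm under the prior. Under $Q_k$ the covariance is still $\Sigma$, and the mean is $\mu_0+\sum_{i\le k}\epsilon_i\Sigma_{X_i}$, where $\Sigma_x=\Sigma(x,\cdot)$.

We next recall the *tuning prior* of [15]. Let $\varphi_\nu\in C(\mathbb X)$ be uniformly bounded and orthonormal for $V$. Fix $m>1/2$ and $\beta>1$. Let $\rho_\nu=0$ for $\nu\le m$ and $\rho_\nu\asymp\nu^{2m}$ for $\nu>m$. The prior is the law of $\sum_\nu f_\nu\varphi_\nu$ with independent $f_\nu\sim N(0,\tau_\nu^{-2})$. The $\tau_\nu$ are fixed positive numbers for $\nu\le m$, and
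$$\tau_\nu^2=\rho_\nu^{1+\beta/(2m)}+n\lambda\rho_\nu,\qquad\nu>m.$$
We put
$$\alpha=2m+\beta,\qquad d=n^{1/\alpha},\qquad\sigma_n=(d/n)^{1/2},$$
and assume $0\le\lambda\lesssim d^{-2m}$. This includes $\lambda=0$ and the choice $\lambda\asymp d^{-2m}$ used for inference in [15]. The smoothness of the truth is measured by

**Condition $(S_q)$:** $f_0=\sum_\nu f_\nu^0\varphi_\nu$ with $\sum_\nu\nu^{2q}|f_\nu^0|^2<\infty$.

Conditions (S) and (S$^\dagger$) of [15] correspond to $q=m+(\beta-1)/2$ and $q=m+\beta/2$. We denote their midpoint by $q_*=m+\beta/2-1/4$.

## 3. Nonparametric Bernstein-von Mises Theorem

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. Recall that $H^2/2\le\mathrm{TV}\le H$.

### 3.1. Main Theorem

Define
$$\sigma^2=\max\Big\{n^{-1},\sup_x\Sigma(x,x)\Big\},\qquad\eta_n^2=n\,\omega(\sigma)^2+n\int\omega(\mu_0)^2d\pi.$$

**Theorem 3.1.** (Nonparametric BvM theorem) *Suppose Assumption H holds. There are $b,C>0$, depending only on $b_0$, $w$ and the bounds on $B$, such that for every $n$ and every Gaussian prior,*
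$$E\,H^2\big(P(\cdot|D_n),Q_n\big)\le C\eta_n^2+4\,E\,P\big(\|f-f_0\|_{\sup}>b\,\big|\,D_n\big).\tag{3.1}$$

The radius $b$ is fixed, so the last term tends to zero under the consistency Assumption A3 of [15].

We outline the proof. It does not use a uniform expansion of the likelihood. We first clip each likelihood ratio, which gives an auxiliary posterior. Its Kullback-Leibler divergence from $Q_n$ is bounded by a sum of $n$ exchangeable terms, and we evaluate one term by leaving out its observation. The result is bounded in terms of the Wasserstein distance between the two measures. Talagrand's inequality bounds that distance by the divergence itself, and the resulting inequality can be solved. A last step removes the clipping.

### 3.2. Tuning Priors

**Theorem 3.2.** *Consider the tuning prior. Suppose Assumption H holds and $f_0$ satisfies $(S_q)$ with $m\le q\le2m$. Then*
$$\eta_n^2\lesssim d\,w(\sigma_n)^2\,\{1+d^{4(q_*-q)}\}.\tag{3.2}$$
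*If Assumption G also holds, the last term of (3.1) is $O(\eta_n^2)$. In particular, under H, G, $(S_{q_*})$ and $\beta\le2m+1/2$,*
$$E\,H^2\big(P(\cdot|D_n),Q_n\big)\lesssim d\,w\big(\sqrt{d/n}\big)^2.\tag{3.3}$$

When $w(t)=O(t)$, the right side of (3.3) is $O(d^2/n)$, which tends to zero for every $m>1/2$.

**Remark 3.1.** Under Assumptions A1–A3 and Condition (S) of [15], with $\beta\le2m+1$, (3.2) gives $\eta_n^2\lesssim d^3/n$. The approximation therefore holds whenever $2m+\beta>3$, and in particular for all $m\ge1$.

As in Le Cam's theorem, $Q_n$ is centered through the score. The measure $P_0$ of [15] is instead centered through the smoothing spline $\hat f=\sum_\nu\hat f_\nu\varphi_\nu$. It has covariance $\Sigma$ and mean coefficients $n(1+\lambda\rho_\nu)\hat f_\nu/(n+\tau_\nu^2)$. Replacing $\hat f_\nu$ by its linear term
$$f_\nu^L=\frac{f_\nu^0+n^{-1}\sum_i\epsilon_i\varphi_\nu(X_i)}{1+\lambda\rho_\nu}$$
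gives exactly $Q_n$. Hence
$$\mathrm{KL}(P_0\|Q_n)\le\frac n2\sum_\nu(1+\lambda\rho_\nu)(\hat f_\nu-f_\nu^L)^2.$$
Under their assumptions this is $o_P(1)$ for $\lambda\asymp d^{-2m}$, $m>1+\sqrt3/2$ and $1<\beta<m+1/2$; see [15, Lemma S.4 and proof of Theorem 5.7]. In that range their conclusion thus follows from ours.

### 3.3. Phase Transition

The next theorem shows that the dependence of (3.3) on the model is sharp.

**Theorem 3.3.** *Consider Example 2.1 with any error density of finite Fisher information. Take the tuning prior with $m>1/2$ and $1<\beta\le2m+1/2$, and let $f_0$ satisfy $(S_{q_*})$. For every $\gamma\in[1/(\alpha-1),1)$,*
$$E\,H^2\big(P(\cdot|D_n),Q_n\big)=o(d\sigma_n^{2\gamma})\quad\Longleftrightarrow\quad w_0(t)=o(t^\gamma)\ \text{ as }t\downarrow0.$$
*In particular, $\mathrm{TV}(P(\cdot|D_n),Q_n)\to0$ in probability if and only if*
$$\big\|(\sqrt g)'(\cdot-t)-(\sqrt g)'\big\|=o\big(t^{1/(2m+\beta-1)}\big).\tag{3.4}$$

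The following table evaluates (3.4) in some examples.

| Error density | $w_0(t)$ | BvM theorem holds |
|---|---|---|
| Normal, Student, Cauchy | $\asymp t$ | always |
| $g\propto e^{-\lvert y\rvert^a}$, $1/2<a<3/2$ | $\asymp t^{a-1/2}$ | iff $(2a-1)(\alpha-1)>2$ |
| Gamma with shape $2<a<4$ | $\asymp t^{a/2-1}$ | iff $(a-2)(\alpha-1)>2$ |
| $g=0$ on $(-\infty,0]$, $g\propto y/\log^2y$ near $0+$ | $\gtrsim\lvert\log t\rvert^{-1/2}$ | never |

For Laplace errors the condition is $d^3\ll n$. In the last row Le Cam's parametric theorem applies, yet the nonparametric theorem fails for every admissible $m$ and $\beta$.

**Remark 3.2.** The converse concerns $Q_n$, and therefore any sequence of measures that merges with $Q_n$ in total variation. We do not prove a lower bound against all data-dependent Gaussian measures.

# SUPPLEMENT

Sections S.1–S.4 contain the proofs for Sections 2, 3.1, 3.2 and 3.3, in that order. We write $[a]_c=\max(-c,\min(a,c))$, and $\|\cdot\|_x$ for the conditional $L^2$-norm given $X=x$.

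## S.1. Proofs in Section 2

Every modulus satisfies $w(at)\le(1+a)w(t)$ for $a,t>0$, and hence $w(t)\gtrsim\min(t,1)$. Put
$$W_t=s_{X,t}(Y)/s_{X,0}(Y)-1=\tfrac12t\epsilon+\varrho_t.$$
Then $\varrho_0=0$, and (2.1) gives
$$\|\varrho_t-\varrho_{t'}\|_x\le|t-t'|\,w_0(|t|\vee|t'|),\qquad|t|,|t'|\le b_0.\tag{S.1}$$
Since $2E(W_t|x)=-\|s_{x,t}-s_{x,0}\|^2=O(t^2)$, we have $E(\epsilon|x)=0$.

**Proof of Lemma 2.1.** (i) Because $W_t\ge-1$, we have $\varrho_t\ge|t\epsilon|/4$ on $\{t\epsilon\le-4\}$. Using both signs of $t$ gives $E(\epsilon^21\{|\epsilon|\ge4/t\}|x)\le32w_0(t)^2$ for $0<t\le b_0$. As $B$ is bounded, it follows that $E(\epsilon^21\{|\epsilon|>1/t\}|x)\lesssim w_0(t)^2$ for all $t>0$. Now $\min(1,t^2\epsilon^2)=\int_0^12a1\{|\epsilon|>a/t\}da$, so
$$E\{\epsilon^2\min(1,t^2\epsilon^2)|x\}\lesssim\int_0^1a\,w_0(t/a)^2da.$$
Dominated convergence gives $w(0+)=0$. It also gives both claims about $t^\gamma$, since $a^{1-2\gamma}$ is integrable. The other properties of a modulus are inherited from $t\mapsto\min(1,t|\epsilon|)$.

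(ii) Let $M=\sup_a|\partial_a^2\log p(Y|a)|$. Assumption A1 bounds $B$ above and below and gives $E(e^{M/C_0}|x)\le C$. By Taylor's formula, $E(e^{t\epsilon-t^2M/2}|x)\le1$. The Cauchy-Schwarz inequality then gives $E(e^{t\epsilon/2}|x)\le C^{1/2}$ for $t^2\le2/C_0$. Thus $|\epsilon|$ has an exponential moment, uniformly in $x$. Moreover,
$$|\partial_t^2s_{x,t}|\le s_{x,0}\,e^{|t\epsilon|/2+t^2M/4}\{M+(|\epsilon|+|t|M)^2\},$$
and the right side is bounded in $L^2$ for small $|t|$. So (2.1) holds with $w_0(t)=C\min(t,1)$. Since $E(\epsilon^4|x)$ is bounded, $w(t)=O(t)$. $\square$

As $w$ is a modulus, for all real $t,t'$,
$$\omega(t)\le(1+|t|/\sigma)^2\omega(\sigma),\qquad\omega(t+t')\le4\omega(t)+4\omega(t'),\qquad\min(t^2,|t|)\lesssim\omega(t)\lesssim|t|.\tag{S.2}$$

## S.2. Proofs in Section 3.1

We regard all measures as laws of $u$ and write $\langle\cdot\rangle_M$ for integration with respect to $M$. If $\sigma>1$, then $\eta_n\ge w(1)$ and (3.1) is trivial. We therefore assume $\sigma\le1$, so that
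$$n^{-1}\le\sigma^2\le n\sigma^4\lesssim\eta_n^2.\tag{S.3}$$

Define $\mathsf q(a)=\min(|a|,a^2)$ and the clipped log-likelihood ratio
$$\ell_t=\Lambda(W_t),\qquad\Lambda(a)=2\log(1+[a]_{1/2}).$$
Note that $1/4\le e^{\ell_t}\le9/4$. Also define
$$\psi_{1,x}(t)=E(\ell_t|x)+\tfrac12B(x)t^2,\qquad\psi_{2,x}(t)=E\{(\ell_t-t\epsilon)\epsilon\,|\,x\}.$$
Both functions vanish at zero.

**Lemma S.1.** *For $t^*=|t|\vee|t'|\le b_0$, uniformly in $x$:*

*(a) $\|\mathsf q(W_t)\|_x\lesssim\omega(t)$;*

*(b) $\|\ell_t-\ell_{t'}-(t-t')\epsilon\|_x+|\psi_{2,x}(t)-\psi_{2,x}(t')|\lesssim|t-t'|\,w(t^*)$;*

*(c) $|\psi_{1,x}(t)-\psi_{1,x}(t')|\lesssim|t-t'|\,\omega(t^*)$.*

**Proof.** (a) The function $\mathsf q$ is 2-Lipschitz, so $\mathsf q(W_t)\le\mathsf q(t\epsilon)+2|\varrho_t|$. By the definition of $w$, $\|\mathsf q(t\epsilon)\|_x\le\omega(t)$.

(b) We have $|\Lambda'(a)-2|\lesssim\min(1,|a|)$ almost everywhere. Hence
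$$|\ell_t-\ell_{t'}-2(W_t-W_{t'})|\lesssim|t-t'|\,|\epsilon|\min(1,|W_t|+|W_{t'}|)+|\varrho_t-\varrho_{t'}|.$$
Separating the cases $|t\epsilon|>1$ and $|t\epsilon|\le1$ gives
$$|\epsilon|\min(1,|W_t|)\le|\epsilon|\min(1,|t\epsilon|)+|\varrho_t/t|.$$
The right side has norm at most $2w(|t|)$. Together with (S.1), this bounds the first term in (b). The second follows by the Cauchy-Schwarz inequality.

(c) Write $\Lambda(a)=2a-a^2+\Lambda_3(a)$, so that $|\Lambda_3'|\lesssim\mathsf q$. Then
$$\psi_{1,x}(t)=-\{\|s_{x,t}-s_{x,0}\|^2-Bt^2/4\}-\{\|W_t\|_x^2-Bt^2/4\}+E\{\Lambda_3(W_t)|x\}.$$
Each of the first two braces has the form $\|tv+R_t\|^2-\|tv\|^2=2t(v,R_t)+\|R_t\|^2$ in a Hilbert space. Here $\|v\|^2=B/4$, $R_0=0$ and $\|R_t-R_{t'}\|\le|t-t'|w(t^*)$. Its increment is therefore $O(|t-t'|\omega(t^*))$. The increment of the last term is at most a constant times $\|W_t-W_{t'}\|_x\|\mathsf q(W_t)+\mathsf q(W_{t'})\|_x$, and (a) applies. $\square$

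**Lemma S.2.** *For $k\le n$, $\;nE\langle\int\omega(u)^2d\pi\rangle_{Q_k}\lesssim\eta_n^2$.*

**Proof.** Fix $x$. Under $Q_k$, $u(x)$ is the sum of $\mu_0(x)$, a centered normal variable of variance at most $\sigma^2$, and $S=\sum_{i\le k}\epsilon_i\Sigma_x(X_i)$. By (S.2) it suffices to show that $E\omega(S)^2\lesssim\omega(\sigma)^2$. We have $|\Sigma_x|\le\sigma^2$, and (2.3) gives
$$nV(\Sigma_x)\le\|\Sigma_x\|_{\mathbb H}^2=\Sigma(x,x)\le\sigma^2.\tag{S.4}$$
Split $\epsilon_i$ according to whether $|\epsilon_i|\le1/\sigma$, and center both parts given $X_i$. This gives $S=S'+S''$. The summands of $S'$ are bounded by $2\sigma$ and $ES'^2\le\sigma^2$, so $ES'^4\le7\sigma^4$. Also $ES''^2\le nw(\sigma)^2\|\Sigma_x\|_2^2\lesssim\omega(\sigma)^2$. Apply the first bound of (S.2) to $S'$ and the last to $S''$. $\square$

By Lemma S.1(a), there is $C_1$ such that
$$P(|W_t|>\tfrac12\,|\,x)+E\{(1+W_t)^21(W_t>\tfrac12)\,|\,x\}\le C_1\omega(t)^2,\qquad|t|\le b_0.\tag{S.5}$$
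Set $C_*=36C_1$. Let $0<b\le b_0$ satisfy $w(b)\le1$. Write $\bar t=[t]_b$ and $\bar u(x)=[u(x)]_b$, and define
$$G(u)=\tfrac12V(\bar u)+C_*\int\omega(\bar u)^2d\pi,\qquad N(u)=\int u^2w(|\bar u|)^2d\pi.$$
Note that $\int\omega(\bar u)^2d\pi\le N(u)\le\int\omega(u)^2d\pi$. The auxiliary posteriors are
$$\tilde P_k(du)\propto\exp\Big\{\sum_{i\le k}\ell_{\bar u(X_i)}(Z_i)+nG(u)\Big\}Q_0(du),\qquad k\le n.$$
They satisfy
$$1/9\le d\tilde P_k/d\tilde P_{k-1}\le9.\tag{S.6}$$
For fixed $n$, their densities with respect to $Q_0$ are bounded by a deterministic constant. All expectations in the next proof are therefore finite.

**Lemma S.3.** *If $b$ is a sufficiently small constant, then*
$$E\,\mathrm{KL}(\tilde P_n\|Q_n)+nE\langle N\rangle_{\tilde P_{n-1}}+nE\langle N\rangle_{\tilde P_n}\le C_b\eta_n^2.$$

**Proof.** In this proof only constants written $C_b$ may depend on $b$. Let $\mathcal W_2$ be the quadratic Wasserstein distance for the norm $\|\cdot\|_2$. Put
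$$\mathcal K=E\,\mathrm{KL}(\tilde P_n\|Q_n),\qquad\mathcal N=nE\langle N\rangle_{\tilde P_{n-1}},\qquad\mathcal D=nE\,\mathcal W_2^2(\tilde P_{n-1},Q_{n-1}).$$

*Step 1: reduction to one observation.* With $t=u(X)$, let
$$r(Z,u)=\ell_{\bar t}(Z)-t\epsilon+G(u).$$
Then $d\tilde P_n/dQ_n\propto\exp\{\sum_ir(Z_i,u)\}$. From now on take $Z=Z_n$. Jensen's inequality for the normalizing constant, followed by exchangeability, gives
$$\mathcal K\le nE\langle r\rangle_{\tilde P_n}-nE\langle r\rangle_{Q_n}.\tag{S.7}$$

Fix $u$ and integrate over $Z$. We have $G(u)^2\lesssim\int\bar u^4d\pi\lesssim N(u)$ and $|t-\bar t|\le|t|w(|\bar t|)/w(b)$. With Lemma S.1(b), this gives
$$E_Zr^2\lesssim N(u)/w(b)^2.\tag{S.8}$$
Furthermore,
$$E_Zr=\int\{\psi_{1,x}(\bar u)+C_*\omega(\bar u)^2\}d\pi,\qquad E(r\epsilon|X)=\psi_{2,X}(\bar t)-B(X)(t-\bar t).$$
Thus, for $M=\tilde P_{n-1}$ or $M=Q_{n-1}$, both of which are independent of $Z$,
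$$E_Z\big\langle r\{1+\epsilon(\bar t-\langle\bar t\rangle_M)\}\big\rangle_M=\mathcal G(M)+C_*\Big\langle\int\omega(\bar u)^2d\pi\Big\rangle_M-\int B\,\mathrm{Cov}_M(u-\bar u,\bar u)\,d\pi,\tag{S.9}$$
where
$$\mathcal G(M)=\iiint\big[\psi_{1,x}(\bar u(x))+\psi_{2,x}(\bar u(x))\{\bar u(x)-\bar u'(x)\}\big]\,\pi(dx)M(du)M(du').$$
The covariance in (S.9) is nonnegative, because $t-\bar t$ and $\bar t$ are nondecreasing in $t$. It is also at most $2\langle u^21\{|u|>b\}\rangle_M$. So the last integral lies between $0$ and $C_b\langle N\rangle_M$.

*Step 2: leaving $Z_n$ out of $\tilde P_n$.* Here brackets refer to $\tilde P_{n-1}$. Write $e^{\ell_{\bar t}}=1+\zeta$, so that $|\zeta-2W_{\bar t}|+\zeta^2\lesssim\mathsf q(W_{\bar t})$. Since $1+\langle\zeta\rangle\ge1/4$,
$$\theta:=\frac{d\tilde P_n}{d\tilde P_{n-1}}=\frac{1+\zeta}{1+\langle\zeta\rangle}=1+\zeta-\langle\zeta\rangle+O(\zeta^2+\langle\zeta^2\rangle).$$
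By (S.1) and Lemma S.1(a),
$$\theta=1+\epsilon(\bar t-\langle\bar t\rangle)+\Delta,\qquad nE\langle\Delta^2\rangle\lesssim\mathcal N.$$
Also,
$$E\langle(\theta-1)^2\rangle\lesssim E\langle\zeta^2\rangle\lesssim(\mathcal N/n)^{1/2}\le\mathcal N+n^{-1}.\tag{S.10}$$
Now $\langle r\rangle_{\tilde P_n}=\langle r\theta\rangle$. We bound $E\langle r\Delta\rangle$ by (S.8) and drop the covariance term in (S.9). This yields
$$nE\langle r\rangle_{\tilde P_n}\le nE\mathcal G(\tilde P_{n-1})+C\mathcal N/w(b).\tag{S.11}$$

*Step 3: leaving $Z_n$ out of $Q_n$.* Here brackets without a subscript refer to $Q_{n-1}$. Put $v^2=\Sigma(X,X)\le\sigma^2$. Passing from $Q_{n-1}$ to $Q_n$ shifts $t$ by $\epsilon v^2$, and $|r|\le C+|\epsilon t|$. Therefore
$$E\big[\langle|r|\rangle_{Q_n};|\epsilon|>1/\sigma\big]\le E\big[C+\epsilon^2\sigma^2+|\epsilon|\langle|t|\rangle;|\epsilon|>1/\sigma\big]\lesssim w(\sigma)^2E(\sigma^2+\sigma\langle|t|\rangle).$$
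This is $O(\eta_n^2/n)$, by $w(\sigma)^2\sigma|t|\le\omega(\sigma)^2+\omega(t)^2$ and Lemma S.2.

Next let
$$\theta'=1\{|\epsilon|\le1/\sigma\}\frac{dQ_n}{dQ_{n-1}}=1\{|\epsilon|\le1/\sigma\}\exp\{\epsilon(t-\langle t\rangle)-\epsilon^2v^2/2\}.$$
The quantity $\langle\{\theta'-1-\epsilon(t-\langle t\rangle)\}^2\rangle$ equals $e^{\epsilon^2v^2}-1-\epsilon^2v^2\le\epsilon^4\sigma^4$ if $|\epsilon|\le1/\sigma$. Otherwise it equals $1+\epsilon^2v^2\le2\epsilon^2\sigma^2$. Its expectation is thus at most $2\omega(\sigma)^2$. Since $E\epsilon^2\langle(t-\bar t)^2\rangle\le C_bE\langle N\rangle$, Lemma S.2 gives
$$\theta'=1+\epsilon(\bar t-\langle\bar t\rangle)+\Delta',\qquad nE\langle\Delta'^2\rangle\le C_b\eta_n^2.$$
Using (S.8), (S.9) and Lemma S.2 again, we obtain
$$nE\langle r\rangle_{Q_n}\ge nE\mathcal G(Q_{n-1})-C_b\eta_n^2.\tag{S.12}$$

*Step 4: from the divergence to the Wasserstein distance.* Suppose the two clipped arguments of the integrand of $\mathcal G$ move within $[-t^*,t^*]$. By Lemma S.1(b) and (c), the integrand changes by at most $C\omega(t^*)$ times the total displacement. Taking two independent copies of a coupling of $M$ and $M'$ gives
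$$|\mathcal G(M)-\mathcal G(M')|\lesssim\mathcal W_2(M,M')\,(\langle N\rangle_M+\langle N\rangle_{M'})^{1/2}.$$
Also $|t|w(|\bar t|)\le4\omega(t')+2w(b)|t-t'|$, as is seen by separating $|t|\le2|t'|$ from $|t|>2|t'|$. With Lemma S.2, these two bounds give
$$\mathcal N\lesssim\eta_n^2+w(b)^2\mathcal D,\qquad nE|\mathcal G(\tilde P_{n-1})-\mathcal G(Q_{n-1})|\lesssim\mathcal D^{1/2}(\mathcal N+\eta_n^2)^{1/2}.$$
Combining these with (S.7), (S.11) and (S.12),
$$\mathcal K+\mathcal N\le Cw(b)\mathcal D+C_b\eta_n^2.\tag{S.13}$$

*Step 5: back to the divergence.* Talagrand's inequality [17], in the infinite-dimensional form of [5], says that a Gaussian measure $Q$ and any probability measure $M$ satisfy $\inf E\|u-u'\|_{\mathbb H}^2\le2\mathrm{KL}(M\|Q)$. The infimum is over their couplings, and $\mathbb H$ is the Cameron-Martin space of $Q$. Since $Q_n$ is the translate of $Q_{n-1}$ by $\epsilon_n\Sigma_{X_n}$, (2.3) and (S.4) give
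$$\mathcal D\lesssim E\,\mathrm{KL}(\tilde P_{n-1}\|Q_n)+\sigma^2.$$
Let $\Phi(z)=z\log z-z+1$. For $z\ge0$ and $a\in[1/9,9]$,
$$\Phi(az)=a\Phi(z)+z\Phi(a)+(a-1)(z-1)\lesssim\Phi(z)+z(a-1)^2.$$
Indeed, $(z-1)^2\lesssim\Phi(z)$ on $[1/2,2]$, and $|z-1|\lesssim\Phi(z)$ elsewhere. Take $z=d\tilde P_n/dQ_n$ and $a=1/\theta$, and integrate against $Q_n$. By (S.3), (S.6) and (S.10),
$$\mathcal D\le C(\mathcal K+\mathcal N+\eta_n^2).$$
Insert this in (S.13). Since $w(b)\to0$ as $b\to0$, the multiple of $\mathcal K+\mathcal N$ on the right can be absorbed for small $b$. The bound for $\langle N\rangle_{\tilde P_n}$ follows from (S.6). $\square$

Fix such a $b$ and let $\mathcal B=\{\|u\|_{\sup}\le b\}$. Put
$$L_i=(1+W_{u(X_i)}(Z_i))^2,\qquad\tilde L_i=\exp\{\ell_{\bar u(X_i)}(Z_i)\},$$
$$F=\exp\{\tfrac n2V(u)-nG(u)\}\prod_{i=1}^n\frac{L_i}{\tilde L_i},\qquad\mathcal Z=\int\exp\{nG(u)-\tfrac n2V(u)\}\prod_{i=1}^n\tilde L_i\,d\Pi.$$
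Then
$$\prod_iL_i\,d\Pi=\mathcal Z\,F\,d\tilde P_n.\tag{S.14}$$

**Lemma S.4.** $E\langle(1-F)_++(F-1)_+1_{\mathcal B}\rangle_{\tilde P_n}\lesssim\eta_n^2$.

**Proof.** Suppose $|u(X_i)|\le b$ and $|W_{\bar u(X_i)}(Z_i)|\le1/2$ for all $i$. Then $F\ge e^{-C_*nN}\ge1-C_*nN$. By (S.5), (S.6) and exchangeability, the expected $\tilde P_n$-probability that this condition fails for a given $i$ is $O(E\langle N\rangle_{\tilde P_{n-1}})$. A union bound and Lemma S.3 handle $(1-F)_+$.

For the other term, let $U_i=L_i1\{L_i>9/4\}$. On $\mathcal B$ we have $L_i\le\tilde L_i+U_i$, so
$$(F-1)_+\le e^{-C_*nN}\sum_{\emptyset\ne A\subset\{1,\dots,n\}}\ \prod_{i\in A}U_i/\tilde L_i.$$
Consider a set $A$ of size $k$. By exchangeability we may take it to be the last $k$ indices. Then $d\tilde P_n/d\tilde P_{n-k}\le4^k\prod_{i\in A}\tilde L_i$, and $\tilde P_{n-k}$ is independent of the observations in $A$. By (S.5) and then (S.6), the expected contribution of $A$ is at most
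$$4^kE\langle e^{-C_*nN}(C_1N)^k\rangle_{\tilde P_{n-k}}\le E\langle e^{-C_*nN}(36C_1N)^k\rangle_{\tilde P_n}.$$
There are at most $n^k/k!$ such sets, and $C_*=36C_1$. Summing over $k\ge1$ gives the bound $E\langle1-e^{-C_*nN}\rangle_{\tilde P_n}\lesssim\eta_n^2$. $\square$

**Proof of Theorem 3.1.** Let $F'=F$ on $\mathcal B$ and $F'=\min(F,1)$ elsewhere. Lemma S.4 says that $E\langle|F'-1|\rangle_{\tilde P_n}\lesssim\eta_n^2$.

When $\langle F\rangle_{\tilde P_n}>0$, let $P'$ be the probability measure proportional to $F'\tilde P_n$. Then $\mathrm{TV}(P',\tilde P_n)\le\langle|F'-1|\rangle_{\tilde P_n}$. Since $F1_{\mathcal B}\le F'\le F$, (S.14) shows that $P'$ dominates the restriction of the posterior to $\mathcal B$. Hence
$$\mathrm{TV}(P(\cdot|D_n),\tilde P_n)\le P(\mathcal B^c|D_n)+\langle|F'-1|\rangle_{\tilde P_n}.$$
This also holds when $\langle F\rangle_{\tilde P_n}=0$, since the last term is then one. Finally,
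$$H^2(P(\cdot|D_n),Q_n)\le4\,\mathrm{TV}(P(\cdot|D_n),\tilde P_n)+2\,\mathrm{KL}(\tilde P_n\|Q_n).$$
Take expectations and apply Lemma S.3. $\square$

## S.3. Proofs in Section 3.2

**Proof of Theorem 3.2.** We have $\tau_\nu^2\gtrsim\nu^\alpha$ for all $\nu$, and $\tau_\nu^2\lesssim n(\nu/d)^{2m}$ for $\nu\le d$. Moreover,
$$\Sigma(x,x')=\sum_\nu\frac{\varphi_\nu(x)\varphi_\nu(x')}{n+\tau_\nu^2},\qquad\mu_0=-\sum_\nu\frac{\tau_\nu^2}{n+\tau_\nu^2}f_\nu^0\varphi_\nu.$$
It follows that
$$\sup_x\Sigma(x,x)\asymp\int\Sigma(x,x)\,d\pi\asymp\sigma_n^2.\tag{S.15}$$
The multiplier in $\mu_0$ is $O(\min\{1,(\nu/d)^{2m}\})$, and $1/2<q\le2m$. Parseval's identity and the Cauchy-Schwarz inequality give
$$\|\mu_0\|_2\lesssim d^{-q},\qquad\|\mu_0\|_{\sup}\lesssim d^{1/2-q}.\tag{S.16}$$
Hence $\|\mu_0\|_4^4/\sigma_n^4\lesssim d^{2\alpha-1-4q}=d^{4(q_*-q)}$. Now (3.2) follows from (S.2).

Assume G from here on, and put $\varepsilon=d^{-m}$. Since $\beta>1$ and $m>1/2$,
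$$d\log n\ll n\varepsilon^2=d^\beta\ll n/d,\qquad\varepsilon\sqrt d\to0.$$

*The denominator.* Under the prior, the event that $|f_\nu|\le n^{-1/2}$ for all $\nu\le d$ has probability at least $e^{-Cd\log n}$. The independent sum $\sum_{\nu>d}f_\nu^2$ has mean $O(\varepsilon^2)$. Thus $\Pi(\|f\|_2\le C\varepsilon)\ge e^{-Cd\log n}$.

The truncation of $f_0$ to $\nu\le d$ is within $C\varepsilon$ of $f_0$ in $L^2$, and its squared Cameron-Martin norm under the prior is $O(d^\beta)$. By the Cameron-Martin theorem, translating a symmetric set by a vector of norm $a$ multiplies its centered Gaussian measure by at least $e^{-a^2/2}$. So the set $A=\{\|u\|_2\le C\varepsilon\}$ has $\Pi(A)\ge e^{-Cd^\beta}$. Since $G\ge0$, Jensen's inequality gives
$$\log\mathcal Z\ge-Cd^\beta+\sum_i\int\ell_{\bar u(X_i)}(Z_i)\,\Pi(du|A).$$
The summands are iid and bounded. By Lemma S.1, their means and variances are $O(\varepsilon^2)$. Bernstein's inequality gives $\log\mathcal Z\ge-C'd^\beta$ outside an event of probability $e^{-cd^\beta}$. By Lemma S.4, $P(\langle F\rangle_{\tilde P_n}<1/2)\lesssim\eta_n^2$. Therefore (S.14) gives a constant $C_2$ with
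$$P\Big(\int\prod_iL_i\,d\Pi<e^{-C_2d^\beta}\Big)\lesssim\eta_n^2+e^{-cd^\beta}.\tag{S.17}$$

*The numerator.* For a large constant $M$, let
$$\mathcal S=\Big\{f=\sum_\nu f_\nu\varphi_\nu:\ \sum_{\nu\le d}f_\nu^2\le n^2,\ \sum_{\nu>d}\nu^{2m}f_\nu^2\le M^2\Big\}.$$
Both sums have bounded prior means, and $\sup_{\nu>d}\nu^{2m}\tau_\nu^{-2}\lesssim d^{-\beta}$. Gaussian concentration gives $\Pi(\mathcal S^c)\le2e^{-cM^2d^\beta}$ for large $n$. Choose $M$ with $cM^2>2C_2$.

For $f\in\mathcal S$, splitting the series at $d$ gives
$$\|u\|_{\sup}\lesssim\sqrt d\,(\|u\|_2+\varepsilon).$$
If also $\|u\|_{\sup}>b$, then $\|u\|_2\gtrsim\|u\|_{\sup}/\sqrt d$ for large $n$. Let $P_f$ be the law of one observation. For such $f$, Assumption G yields
$$H(P_f,P_{f_0})\gtrsim\|u\|_2/\max(1,\|u\|_{\sup})\gtrsim d^{-1/2}.$$
By Assumption G and a grid in the first $d$ coordinates, $\mathcal S\cap\mathcal B^c$ is covered by $e^{Cd\log n}$ Hellinger balls. These can be centered in that set and have radius $O(\varepsilon)=o(d^{-1/2})$.

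We use the standard Hellinger tests [7, Appendix D]. If $H(P_{f_1},P_{f_0})=a$, there is a test of $P_{f_0}$ against the ball of radius $a/2$ around $P_{f_1}$ with both errors at most $e^{-na^2/8}$. The maximum $\phi$ of these tests over the cover has both errors at most $e^{-cn/d}$. By (S.17) and Fubini's theorem,
$$EP(\mathcal B^c|D_n)\lesssim\eta_n^2+e^{-cd^\beta}+E\phi+e^{C_2d^\beta}\{\Pi(\mathcal S^c)+e^{-cn/d}\}\lesssim\eta_n^2.$$
The last step uses (S.3). Taking $q=q_*$ in (3.2) proves (3.3). $\square$

## S.4. Proofs in Section 3.3

In this section $\sigma=\sigma_n$, and $\epsilon$ is viewed as a function of the error. Let $e^+,e^-$ be independent with density $g$, and write $\epsilon^\pm=\epsilon(e^\pm)$. For $g(y)>0$, define
$$l_t(y)=\begin{cases}\log\{g(y-t)/g(y)\},&g(y-t)>0,\\-1,&g(y-t)=0,\end{cases}\qquad r_t=l_t-t\epsilon.$$
For a function $\psi$ of the error, put
$$\|\psi\|_*^2=E\min\{1,(\psi(e^+)-\psi(e^-))^2\}.$$
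The functional $\|\cdot\|_*$ satisfies the triangle inequality. Finally, let
$$\Theta(t)=E\min(1,t^4\epsilon^4),\qquad\vartheta(t)=t^{2+2\gamma}+t^2\sup_{0<t'\le t}\Theta(t')/t'^2.$$
Then $\Theta\le\vartheta$, and $\vartheta(t)/t^2$ is finite and nondecreasing. Doubling $t$ multiplies each of $\Theta$ and $\vartheta$ by at most 16.

The first lemma converts bounds on $r_t$ into smoothness of $s=\sqrt g$.

**Lemma S.5.** *For $0<t\le1$,*
$$\|s(\cdot+t)-2s+s(\cdot-t)\|^2+\Theta(t)\lesssim\|r_t\|_*^2+\|r_{-t}\|_*^2+t^4.$$

**Proof.** Write $g_\pm=g(\cdot\pm t)$ and $s_\pm=\sqrt{g_\pm}$. Let $a=[\log(g_+/g)]_1$, with $a=0$ where both densities vanish, and let $a_-=a(\cdot-t)$. On $\{g>0\}$ we have $a=[l_{-t}]_1$ and $a_-=-[l_t]_1$.

The difference $g_+-g$ has the sign of $a$, and with absolute constants
$$|g_+-g|\asymp(g+g_+)|a|,\qquad(s_+-s)^2\asymp(g+g_+)a^2.$$
In particular, $E(a^2+a_-^2)=\int(g+g_+)a^2\lesssim t^2$. A change of variable gives
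$$\int(g_+-g)a^j=E(a_-^j-a^j),\qquad j=1,3.\tag{S.18}$$

With $j=1$, this shows that $|E(a-a_-)|\lesssim t^2$. Let $U=[r_t+r_{-t}]_2=[l_t+l_{-t}]_2$. Then $|a-a_-|\le|U|$. Also $U=a-a_-$ unless $|a|=1$ or $|a_-|=1$, which has probability $O(t^2)$. Thus $|EU|\lesssim t^2$, while $\mathrm{Var}(U)\le8\|r_t+r_{-t}\|_*^2$. Hence
$$\mathsf D:=E(a-a_-)^2\lesssim\|r_t\|_*^2+\|r_{-t}\|_*^2+t^4.$$

Put $\mathsf A=\int(g+g_+)a^4=E(a^4+a_-^4)$. With $j=3$, (S.18) gives
$$\mathsf A\lesssim E\{|a-a_-|(a^2+a_-^2)\}\lesssim(\mathsf A\mathsf D)^{1/2},$$
so $\mathsf A\lesssim\mathsf D$. Pointwise we have
$$|s_+-s-sa/2|\lesssim(s+s_+)a^2,\qquad|s_--s+sa_-/2|\lesssim(s+s_-)a_-^2.$$
These follow from Taylor's formula when no clipping occurs, and are trivial otherwise. Therefore $\|s_+-2s+s_-\|^2\lesssim\mathsf D+\mathsf A$.

Finally, $t\epsilon=l_t-r_t$ implies
$$E\min\{1,t^4(\epsilon^+-\epsilon^-)^4\}\lesssim\mathsf A+\|r_t\|_*^2.$$
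Restricting to an event $\{|\epsilon^-|\le C\}$ of probability at least $1/2$ gives $\Theta(t)\lesssim\mathsf A+\|r_t\|_*^2+t^4$. $\square$

The second lemma obtains bounds on $r_t$ from the BvM property.

**Lemma S.6.** *If $\mathfrak h_n:=E\,H^2(P(\cdot|D_n),Q_n)=o(d\sigma^{2\gamma})$, then*
$$\iint_{[-1,1]^2}\min\big\{1,\|r_{\sigma z}-r_{\sigma z'}\|_*^2/\vartheta(\sigma)\big\}\,dz\,dz'\to0.$$

**Proof.** Write $\vartheta=\vartheta(\sigma)$, $k=\min(n,\lfloor1/\vartheta\rfloor)$ and $\kappa=k\vartheta\le1$. Since $n\vartheta\ge d\sigma^{2\gamma}$, $d\sigma^{2\gamma}\le1$ and $\vartheta\to0$, we have $\mathfrak h_n=o(\kappa)$.

Fix $K\ge1$. Let $A(t,t')$ be the expectation defining $\|r_t-r_{t'}\|_*^2$, restricted to the event $\{|\epsilon^+|,|\epsilon^-|\le K/\sigma\}$. The omitted part is at most $2\Theta(\sigma/K)\le2\vartheta/K^2$. It is therefore enough to prove, for each $K$, that
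$$\iint_{[-1,1]^2}\min\{A(\sigma z,\sigma z'),\vartheta\}\,dz\,dz'=o(\vartheta).\tag{S.19}$$
Constants below may depend on $K$.

*Step 1: two replicas.* Given the data, draw $u,u'$ independently from $Q_n$. Set
$$T=\sum_{i=1}^n(r_{u(X_i)}-r_{u'(X_i)})(e_i)+\tfrac n2\{V(u)-V(u')\}.$$
Let $D=dP(\cdot|D_n)/dQ_n$. Whenever $D(u)$ and $D(u')$ are positive, $T=\log D(u)-\log D(u')$. Consequently
$$[T]_1^2\lesssim(\sqrt{D(u)}-1)^2+(\sqrt{D(u')}-1)^2.$$
With our convention for an undefined posterior, this gives
$$E[T]_1^2\lesssim\mathfrak h_n.\tag{S.20}$$

*Step 2: a conditional Ising model.* Generate each error by drawing independent $e_i^+,e_i^-$ from $g$ and choosing between them with an independent fair sign $\xi_i$. Put
$$I=\{i\le k:|\epsilon_i^+|,|\epsilon_i^-|\le K/\sigma\},\qquad\delta_i=(\epsilon_i^+-\epsilon_i^-)/2.$$
Let $\mathcal F$ be generated by all $X_i$ and $e_i^\pm$, the signs outside $I$, and $u,u'$.

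The joint density of $(u,u')$ given the data, with respect to $Q_0\otimes Q_0$, is
$$\exp\Big\{\sum_i\epsilon_i(u+u'-2\mu_0)(X_i)-\sum_{i,j}\epsilon_i\epsilon_j\Sigma(X_i,X_j)\Big\}.$$
Put $\mu_{-i}=\mu_0+\sum_{j\ne i}\epsilon_j\Sigma_{X_j}$. For $i\in I$, the mean of $\xi_i$ given $\mathcal F$ and the other signs is then $\tanh\chi_i$, where
$$\chi_i=\delta_i(u+u'-2\mu_{-i})(X_i)-\tfrac12\{(\epsilon_i^+)^2-(\epsilon_i^-)^2\}\Sigma(X_i,X_i).\tag{S.21}$$
Up to an $\mathcal F$-measurable term, $\chi_i=-\sum_{j\in I}J_{ij}\xi_j$. Here $J_{ii}=0$ and $J_{ij}=2\delta_i\delta_j\Sigma(X_i,X_j)$ for $i\ne j$. Likewise, up to such a term, $T=\frac12\sum_{i\in I}a_i\xi_i$, where
$$a_i=(r_{u(X_i)}-r_{u'(X_i)})(e_i^+)-(r_{u(X_i)}-r_{u'(X_i)})(e_i^-).$$
Define the $\mathcal F$-measurable weights
$$v_i=1\{i\in I\}\,[a_i]_1\min\{1,\vartheta/A(u(X_i),u'(X_i))\}^{1/2},$$
and let
$$|v|^2=\sum_iv_i^2,\qquad\Psi=\sum_{i\in I}v_i(\xi_i-\tanh\chi_i),\qquad S=\sum_{i\in I}v_i^2\,\mathrm{sech}^2\chi_i.$$

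*Step 3: two conditional estimates.* Let $T^{i,\pm}$ be $T$ with $\xi_i=\pm1$. Conditioning on the other signs gives
$$E([T]_1\Psi\,|\,\mathcal F)=\tfrac12\sum_{i\in I}v_iE\big\{\mathrm{sech}^2\chi_i\,([T^{i,+}]_1-[T^{i,-}]_1)\,\big|\,\mathcal F\big\}.$$
Since $T^{i,+}-T^{i,-}=a_i$, every summand is nonnegative. On $\{|T|\le1/2\}$ the last difference has absolute value at least $\min(|a_i|,1/2)\ge|v_i|/2$. Thus
$$E([T]_1\Psi\,|\,\mathcal F)\ge\tfrac14E(S\,1\{|T|\le\tfrac12\}\,|\,\mathcal F).\tag{S.22}$$

Following [4], let $\Psi^{(i)}$ be $\Psi$ with $\xi_i$ replaced by zero everywhere. It does not depend on $\xi_i$, so
$$E(\Psi^2|\mathcal F)=\sum_{i\in I}v_iE\{(\xi_i-\tanh\chi_i)(\Psi-\Psi^{(i)})\,|\,\mathcal F\}.$$
By Taylor's formula,
$$|\Psi-\Psi^{(i)}|\le|v_i|+\Big|\sum_jJ_{ij}v_j\,\mathrm{sech}^2\chi_j\Big|+\sum_jJ_{ij}^2|v_j|.$$
The symmetric matrix $(J_{ij}^2)$ has row sums at most $\|J\|_{\rm op}^2$. Hence
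$$E(\Psi^2|\mathcal F)\le2(1+\|J\|_{\rm op})^2|v|^2.\tag{S.23}$$

*Step 4: the size of $J$ and $v$.* Let $\zeta_i=1\{i\in I\}\delta_i\Sigma_{X_i}\in\mathbb H$ and $\Gamma=\sum_{i\le k}\zeta_i\otimes\zeta_i$. The matrix $J/2$ is the Gram matrix of the $\zeta_i$ minus its diagonal, so $\|J\|_{\rm op}\le2\|\Gamma\|_{\rm op}$. By (2.3), $\|E\Gamma\|_{\rm op}\le1$. By independence and (S.15),
$$E\|\Gamma-E\Gamma\|_{\rm HS}^2\le kE\|\zeta_1\|_{\mathbb H}^4\lesssim k\Theta(\sigma)\le\kappa.$$
Therefore
$$P(\|J\|_{\rm op}>M)\lesssim\kappa/M^2,\qquad M\ge4.\tag{S.24}$$

Next take $I_0\subset\{1,\dots,k\}$ with one or two elements. Change measure so that $u,u'$ have mean $\mu'=\mu_0+\sum_{j\notin I_0}\epsilon_j\Sigma_{X_j}$. On $\{I_0\subset I\}$, the density of the old measure with respect to the new one is at most
$$\exp\Big\{\frac K\sigma\sum_{i\in I_0}\big(|u-\mu'|+|u'-\mu'|\big)(X_i)\Big\}.$$
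This bound does not involve the errors indexed by $I_0$, and its expectation under the new measure is bounded by (S.15). Under the new measure, those errors are independent of $u,u'$, the design and the other errors. Integrating them first gives $E\prod_{i\in I_0}v_i^2\lesssim\vartheta^{|I_0|}$. Since $|v_i|\le1$ and $\kappa\le1$,
$$E|v|^2+E|v|^4\lesssim\kappa.\tag{S.25}$$

*Step 5: conclusion.* Apply (S.22) and (S.23) on the $\mathcal F$-measurable event $\{\|J\|_{\rm op}\le M\}$. Use $S\le|v|^2$ when $|T|>1/2$ or $\|J\|_{\rm op}>M$. The Cauchy-Schwarz inequality, with (S.20), (S.24) and (S.25), gives
$$ES\lesssim M(\mathfrak h_n\kappa)^{1/2}+\kappa^{1/2}(\mathfrak h_n+\kappa/M^2)^{1/2}.$$
Letting $n\to\infty$ and then $M\to\infty$ shows that $ES=o(\kappa)$.

It remains to bound $ES$ from below. By (S.4), (S.15) and (S.16), $E\mu_{-1}(X_1)^2\lesssim\sigma^2$. Together with (S.15), this shows that for suitable $c,C$ the event
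$$\mathcal E=\{\Sigma(X_1,X_1)\ge c\sigma^2,\ |\mu_{-1}(X_1)|\le C\sigma\}$$
has probability bounded away from zero. It is independent of $e_1^\pm$.

On $\mathcal E\cap\{1\in I\}$, the values $u(X_1)$ and $u'(X_1)$ are conditionally independent normal variables with mean $O(\sigma)$ and variance of order $\sigma^2$. Their joint density on $[-\sigma,\sigma]^2$ is therefore at least $c'/\sigma^2$. On that square, (S.21) shows that $\chi_1$ is bounded. Integrating over $e_1^\pm$ and using exchangeability,
$$ES\gtrsim k\iint_{[-1,1]^2}\min\{A(\sigma z,\sigma z'),\vartheta\}\,dz\,dz'.$$
Since $\kappa=k\vartheta$, this proves (S.19). $\square$

**Proof of Theorem 3.3.** Sufficiency follows from (3.3) and Lemma 2.1(i). For necessity, assume the hypothesis of Lemma S.6. Put $I_j=[2^{-j-1},2^{-j}]$ and $\vartheta_j=\vartheta(2^{-j})$, so that $\vartheta_{j+1}\le\vartheta_j/4$.

Since $\sigma_{n+1}/\sigma_n\to1$, for each large $j$ there is $n$ with $2^{-j}\le\sigma_n\le2^{1-j}$. By Lemma S.6 there are $\varepsilon_j\downarrow0$ such that a proportion tending to one of the pairs $(t,t')\in I_j\times I_{j+1}$ satisfy
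$$\|r_t-r_{t'}\|_*+\|r_{-t}-r_{-t'}\|_*\le\varepsilon_j\vartheta_j^{1/2}.$$
Call such pairs linked. Call $t\in I_j$ good if it is linked to more than half of $I_{j+1}$. The proportion of good points tends to one. So for large $j$, each good point of $I_j$ is linked to a good point of $I_{j+1}$.

We can therefore choose $t_j\in I_j$, for all large $j$, with consecutive terms linked. By continuity of $g$, $r_t(y)\to0$ as $t\to0$ wherever $g(y)>0$, and so $\|r_t\|_*\to0$. Summing the links gives
$$\|r_{t_j}\|_*+\|r_{-t_j}\|_*\le\sum_{l\ge j}\varepsilon_l\vartheta_l^{1/2}=o(\vartheta_j^{1/2}).$$
Since $\gamma<1$, Lemma S.5 yields
$$\|s(\cdot+t_j)-2s+s(\cdot-t_j)\|^2+\Theta(t_j)=o(\vartheta_j).\tag{S.26}$$

By the doubling property, $\Theta(t)=o(\vartheta(t))$ as $t\downarrow0$. Since $\vartheta(t)/t^2$ is nondecreasing, it follows that $t^2\sup_{t'\le t}\Theta(t')/t'^2=o(\vartheta(t))$. The definition of $\vartheta$ then forces $\vartheta(t)\sim t^{2+2\gamma}$.

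The second difference in (S.26) has Fourier multiplier $-4\sin^2(t_j\xi/2)$, which is bounded away from zero for $2^j\le|\xi|\le2^{j+1}$. By Plancherel's theorem,
$$\int_{2^j\le|\xi|\le2^{j+1}}\xi^2|\hat s(\xi)|^2d\xi=o(2^{-2j\gamma}).$$
Summing over dyadic shells and using $0<\gamma<1$,
$$w_0(t)^2\lesssim\int\min(1,t^2\xi^2)\,\xi^2|\hat s(\xi)|^2d\xi=o(t^{2\gamma}).$$
This proves the equivalence. For $\gamma=1/(\alpha-1)$ we have $d\sigma_n^{2\gamma}=1$. As $H$ is bounded and $H^2/2\le\mathrm{TV}\le H$, the criterion (3.4) follows. $\square$

**Verification of the table.** In the first row, $0\ne s''\in L^2$. In the second and third rows, let $\gamma\in(0,1)$ be the stated exponent. Near zero, on the support of $g$, we have $|s'(y)|\asymp|y|^{\gamma-1/2}$ and $|s''(y)|\lesssim|y|^{\gamma-3/2}$. Away from zero, $s''$ is square integrable. Splitting the integral at $|y|=2t$ gives $w_0(t)\lesssim t^\gamma$.

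In the last three rows, $s'(y)s'(y-t)\le0$ for $0<y<t$ and small $t$. Hence $w_0(t)^2\ge\int_0^ts'(y)^2dy$. This integral has order $t^{2\gamma}$ in the second and third rows, and order $1/|\log t|$ in the fourth. $\square$
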